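# Beyond Intersections of Halfspaces: A Dichotomy for Learning Boolean Combinations of Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Iakovidis, Kane and Zarifis showed that an intersection of $K$ halfspaces in $\mathbb R^d$ can be robustly learned under the Gaussian distribution in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(K/\epsilon)}$. We determine how far this guarantee extends to concepts obtained by applying a fixed Boolean function $\Phi$ to several such polytopes.

- **Non-monotone combinations.** If $\Phi$ is neither nondecreasing nor nonincreasing, every Statistical Query (SQ) learner has complexity $d^{\Omega(\log K)}$, even with clean labels, and this exponent is tight. The hard concept is the region between two nested polytopes, arranged to match $\Omega(\log K)$ Gaussian moments exactly. A second construction has measure exactly $1/2$ and shows that even beating random guessing costs $d^{\log^{\Omega(1)}K}$.
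- **Monotone combinations.** For every other $\Phi$, error $O(K)\,\mathrm{OPT}+\epsilon$ is achievable in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(K/\epsilon)}$. The reason is a dimension-free structural theorem: a nontrivial union of $r$ convex sets can match at most $2^{O(r)}$ Gaussian moments.

## 1 Introduction

This paper studies which geometric concepts can be learned under the Gaussian distribution in time that is a fixed polynomial in the ambient dimension. We begin with the basic example.

**Motivation: Intersections of Halfspaces.** A *$K$-polytope* is an intersection of at most $K$ closed halfspaces, possibly empty or unbounded. Polynomial regression learns $K$-polytopes in time $d^{O(\log K/\epsilon^4)}$ [KOS08]. Dimension reduction removes both $K$ and $\epsilon$ from the exponent of $d$ [Vem10, DKS18]. The iterative method of [DIKZ25] does so under adversarial label noise, with error $K\,\tilde O(\mathrm{OPT})+\epsilon$. All of these dimension reductions use the fact that conditioning a Gaussian on a convex set decreases its variance.

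**Broader View: Combinations of Polytopes.** That fact fails once two polytopes are combined. For example, a union of three parallel slabs can have the same first two moments as the Gaussian. The general algorithm of [DIKZ25] can use moments of any degree, so it might still apply with a larger constant in the exponent.

**Definition 1.1.** For $\Phi:\{0,1\}^r\to\{0,1\}$, the class $\mathcal C_{\Phi,K}$ consists of the functions $\Phi(1_{A_1},\dots,1_{A_r})$, where $A_1,\dots,A_r$ are $K$-polytopes. We call $\Phi$ *monotone* if it is nondecreasing in all inputs or nonincreasing in all inputs.

We regard $\Phi$ as fixed and ask:

> *For which $\Phi$ can $\mathcal C_{\Phi,K}$ be learned with complexity $d^{O(1)}F(K,\epsilon)$ for some function $F$? When it cannot, what is the right exponent of $d$?*

### 1.1 Our Results

We answer both questions in the SQ model. Table 1 gives a summary.

| Fixed $\Phi$ | Optimal exponent of $d$ | Error of the learner |
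|---|---|---|
| One polytope [DIKZ25] | $O(1)$ | $K\,\tilde O(\mathrm{OPT})+\epsilon$ |
| Monotone (Theorem 1.4) | $O(1)$ | $O(K)\,\mathrm{OPT}+\epsilon$ |
| Non-monotone (Theorems 1.2, 1.3) | $\Theta(\log K)$ | $\mathrm{poly}(K)\,\mathrm{OPT}+\epsilon$ |

*Table 1: Complexity of $\mathcal C_{\Phi,K}$, ignoring factors that do not depend on $d$.*

Our main result is that a single set difference rules out a fixed exponent.

**Theorem 1.2 (SQ Lower Bound for Non-monotone Combinations).** There are absolute constants $c,C>0$ such that the following hold, with clean labels, for every non-monotone $\Phi$ and every $K\ge C$.

(a) There is $\epsilon_K>0$ such that, for all sufficiently large $d$, any SQ algorithm that learns $\mathcal C_{\Phi,K}$ to error $\epsilon_K$ makes $2^{\Omega(d^{1/4})}$ queries or a query of tolerance at most $d^{-c\log K}$.

(b) Let $d\ge\log^CK$ and $\tau=d^{-c\log^{1/5}K}$. Any SQ algorithm that learns $\mathcal C_{\Phi,K}$ to error $1/2-\tau$ makes $2^{\Omega(d^{1/4})}$ queries or a query of tolerance at most $\tau$.

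Part (a) excludes complexity $d^{o(\log K)}F(K,\epsilon)$ for every $F$. Part (b) shows that the exponent must grow with $K$ even if it may depend on $\epsilon$. The exponent in (a) is optimal.

**Theorem 1.3 (Learning Arbitrary Combinations).** For every $\Phi$ on $r$ bits and every $K\ge2$, the class $\mathcal C_{\Phi,K}$ can be agnostically learned to error $K^{O_r(1)}\mathrm{OPT}+\epsilon$ in time $d^{O_r(\log K)}\,2^{(K/\epsilon)^{O_r(1)}}$.

The hypothesis on $\Phi$ in Theorem 1.2 is also optimal.

**Theorem 1.4 (Learning Monotone Combinations).** For every monotone $\Phi$ on $r$ bits, the class $\mathcal C_{\Phi,K}$ can be agnostically learned to error $(rK+O_r(1))\,\mathrm{OPT}+\epsilon$ in time $d^{O_r(1)}\,2^{\mathrm{poly}_r(K/\epsilon)}$. For a union of $r$ polytopes, the exponent of $d$ is $2^{O(r)}$.

Both upper bounds run the SQ algorithm of [DIKZ25]. What is new in them is the geometry that makes it applicable.

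Two quantitative gaps remain. At constant error, the exponent for non-monotone $\Phi$ lies between $\log^{1/5}K$ and $\log K$. For unions of $r$ polytopes, it lies between $\Omega(r)$ [DKZ20] and $2^{O(r)}$.

### 1.2 Overview of Techniques

All three theorems concern the following property.

**Definition 1.5.** A function $g:\mathbb R^n\to[0,1]$ is *$m$-resilient* if $\mathbf E[gq]=\mathbf E[g]\,\mathbf E[q]$ under the standard Gaussian for every polynomial $q$ of degree at most $m$. A set is $m$-resilient if its indicator is.

**Unions of Convex Sets.** If several convex sets contain a common ball, the divergence theorem bounds the perimeter of their union by a second moment. Resilient sets, on the other hand, have large perimeter. A general union has no common ball, but we find a region of measure $4^{-r}$ such that all the sets meeting it do share one. The difficulty is that the rest of the space could cancel this region's contribution to the second moment. We rule this out with a one-sided, dimension-free inequality, proved by slicing along dual certificates of linear and quadratic programs.

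**SQ Lower Bounds.** With clean labels, the moments must be matched by the shape of the set alone. For part (a), we place the nodes of a cubature formula at vertices of a polytope and cut off those vertices. For part (b), we take two random polytopes whose difference contains each typical point with probability very close to $1/2$. We then let the facets move with a polynomial parameter, and use Brouwer's theorem to cancel all low-degree moments at once.

### 1.3 Prior Work

For fixed $r$, the general upper bounds on the exponent of $d$ were $\tilde O(\log K/\epsilon^2)$ [KOS08, PSW26] and $\tilde O(K^5)$ [DIKM26], the latter building on [DKM26]. These come with better approximation factors than ours.

The closest lower bound is the $d^{\tilde\Omega(\log K)}$ bound of [HSSV22] for one polytope. It uses approximate resilience [DFTWW15, DKPZ21] and label noise of rate about $K^{-0.49}$. It also shows that a factor $K^{\Omega(1)}$ in the error of Theorem 1.4 is necessary. The paper [DIKM26] obtains exponent $\Theta(\log(K/\epsilon))$ for learning a polytope from positive examples, where the hard instance may choose a non-Gaussian marginal. The noiseless one-dimensional construction of [DKZ20] needs $\Omega(m)$ convex pieces to match $m$ moments. Our instances use two convex sets, the exact Gaussian marginal, and no noise.

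Several ingredients come from earlier work. The radial second moment of one convex set is studied in [DS21, DNS22], and [DKMRT26] builds moment certificates from boundary integrals. Random polytopes of large Gaussian surface area go back to [Naz03]. Hypercontractivity was used to obtain random cubature formulas in [HOL23]. Our use of Brouwer's theorem follows the construction of spherical designs in [BRV13].

### 1.4 Notation and Preliminaries

We write $\gamma$ for the standard Gaussian measure on the space at hand, $\varphi$ for its density, and $G$, $Z$ for a standard Gaussian vector and scalar. Norms $\|\cdot\|_p$, inner products and unmarked expectations of functions refer to $\gamma$. The Euclidean norm is $|x|$, the projection onto a subspace $V$ is $x^V$, and $B(c,\rho)$ is a closed ball. Let $\mathcal P_m$ be the polynomials of degree at most $m$, and $g^{\le m}$ the projection of $g$ onto $\mathcal P_m$. The operator $T_\rho F(x)=\mathbf E F(\rho x+\sqrt{1-\rho^2}\,G)$ multiplies the degree-$j$ Hermite part by $\rho^j$. We put $\mathrm{bal}(S)=\min\{\gamma(S),1-\gamma(S)\}$.

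A learner sees pairs $(x,y)$ with $x\sim\gamma$ on $\mathbb R^d$, and must succeed with probability $2/3$. The infimum of the 0-1 error over the class is $\mathrm{OPT}$. A statistical query of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of $(x,y)$ to within $\tau$.

**Fact 1.6.**

1. (Hypercontractivity.) If $q\in\mathcal P_m$, then $\|q\|_4\le3^{m/2}\|q\|_2$, and hence $\|q\|_2\le3^m\|q\|_1$.
2. (Prékopa; Brascamp–Lieb [BL76].) Marginals of log-concave functions are log-concave. Under a smooth density $e^{-W}$ with $\nabla^2W\succ0$, smooth functions satisfy $\mathrm{Var}(h)\le\mathbf E[\nabla h^\top(\nabla^2W)^{-1}\nabla h]$.
3. (Grünbaum; see [LV07].) A halfspace containing the mean of a log-concave distribution has probability at least $1/e$.
4. ([Pis86, Led94].) If $F$ has Gaussian total variation $\mathrm{TV}(F)=\int\varphi\,d|DF|$, then $\|F-T_{\cos t}F\|_1\le t\,\mathrm{TV}(F)$ for $t\in[0,\pi/2]$.

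**Fact 1.7 ([DIKZ25, Definition 3.2 and Theorem 3.3], Boolean case).** Suppose each $f$ in a Boolean class depends on a subspace $W$ of dimension at most $n$ and has Gaussian surface area at most $\Gamma$. Suppose also that, for each such $f$, each label $y$ with $\Pr[y\ne f(x)]\le\zeta$, and each subspace $V$, one of the following holds.

(a) $f$ is $\tau$-close to a Boolean function of $x^V$.

(b) With probability at least $\xi$ over Gaussian $z\in V$, some label $j$ and some mean-zero $q\in\mathcal P_m$ on $(V+W)\cap V^\perp$ satisfy $\mathbf E[q\,1_{y=j}\mid x^V=z]>\sigma\|q\|_2$.

If $\zeta\ge\mathrm{OPT}+\epsilon$, the class can be learned to error $\tau+\mathrm{OPT}+\epsilon$ in time $d^{O(m)}2^{\mathrm{poly}(mn\Gamma/(\epsilon\xi\sigma))}$.

### 1.5 Organization

Section 2 proves Theorem 1.4, and Section 3 proves Theorem 1.3. Section 4 proves Theorem 1.2 and can be read independently.

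## 2 Learning Monotone Combinations with Adversarial Label Noise

This section derives Theorem 1.4 from the following statement.

**Proposition 2.1 (Structural Result for Unions).** There is an absolute constant $C$ such that, if $U\subseteq\mathbb R^n$ is a union of $r\ge1$ convex sets and $g$ is $2^{3Cr}$-resilient, then
$$\|g-1_U\|_1\ge\frac{\mathrm{bal}(U)}{n+2^{Cr}}.$$

### 2.1 A Radial Inequality

For $T\subseteq\mathbb R^n$, define $b(T)=\int_T(|x|^2-n)\,d\gamma$. Then $b(T^c)=-b(T)$. For general sets, $b(T)$ can be of order $\sqrt n$. We show that for unions it has a dimension-free upper bound. First we control how the mean of a convex set moves under slicing.

**Lemma 2.2.** Let $X$ be a standard Gaussian conditioned on a convex set $A$ of positive measure, and let $\dim V=k$. Then both $\mathbf E|X^V|^2$ and $\mathbf E\big|\mathbf E[X^{V^\perp}\mid X^V]\big|^2$ are at most $|\mathbf EX|^2+k$.

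*Proof.* First suppose instead that $X$ has law $f\,d\gamma$, with $f$ smooth, positive and log-concave, and with $f$ and its derivatives bounded. For $z\in V$ and $\theta\in V^\perp$, let
$$L(z,\theta)=\ln\int_{V^\perp}f(z+u)\,\varphi(u-\theta)\,du.$$
This function is concave by Fact 1.6(2). At $\theta=0$, we have $\nabla_\theta L=c(z):=\mathbf E[X^{V^\perp}\mid X^V=z]$. Also $-\nabla^2_\theta L\preceq I$, since it equals $I$ minus a covariance matrix.

Put $H=-\nabla_z^2L(z,0)$, and let $J$ be the Jacobian of $c$. Concavity gives $\begin{pmatrix}H&-J^\top\\-J&I\end{pmatrix}\succeq0$, so $J^\top J\preceq H$. The negative log-density of $X^V$ has Hessian $I+H$. Applying Brascamp–Lieb to each coordinate of $c$ gives
$$\mathbf E|c-\mathbf Ec|^2\le\mathbf E\,\mathrm{tr}\big((I+H)^{-1}J^\top J\big)\le k.$$
Applying it to the coordinates of $z$ gives $\mathbf E|X^V-\mathbf EX^V|^2\le k$.

For the lemma as stated, apply this to $\rho X+\sqrt{1-\rho^2}\,G$, whose relative density is $T_\rho1_A/\gamma(A)$, and let $\rho\to1$. The second bound passes to the limit because it is equivalent to
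$$\mathbf E[F(X^V)\cdot X^{V^\perp}]^2\le(|\mathbf EX|^2+k)\,\mathbf E|F(X^V)|^2$$
for all bounded continuous $F:V\to V^\perp$. ∎

**Lemma 2.3 (Radial Inequality).** Let $U=A_1\cup\dots\cup A_r$ be a union of polytopes. Let $c_i$ be the Gaussian centroid of $A_i$, with $c_i=0$ if $\gamma(A_i)=0$. Then
$$b(U)\le r^2\,\gamma(U^c)\qquad\text{and}\qquad b(U)\le\sum_i\gamma(A_i)\big(r|c_i|^2+r^3\big).$$

*Proof.* We induct on $r$, in all dimensions at once. The case $r=0$ is trivial. We choose one inequality $v_i\cdot x\le h_i$ valid on each $A_i$, by grouping the terms of a dual certificate.

- If $\bigcap_iA_i=\emptyset$, Farkas' lemma gives such inequalities with $\sum v_i=0$ and $\sum h_i<0$.
- Otherwise, let $p$ be the point of $\bigcap_iA_i$ of least norm. The KKT conditions give such inequalities with $h_i=v_i\cdot p$ and $\sum v_i=-p$.

Let $V=\mathrm{span}(v_i)$, $k=\dim V\le r$, and $D=\{x:v_i\cdot x\le h_i\text{ for all }i\}$. Write $z=x^V$. Membership in $D$ depends only on $z$.

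*Inside $D$.* In the first case $D$ is empty. In the second, $D$ is a cone with apex $p\in V$. Summing its inequalities gives $p\cdot z\ge|p|^2$ on $D$, and therefore $0\le p\cdot x\le|z|^2$ there. For any set $T$,
$$\frac{d}{d\lambda}\gamma\big(p+\lambda(T-p)\big)\Big|_{\lambda=1}=-b(T)+\int_Tp\cdot x\,d\gamma.$$
Dilation about $p$ by $\lambda\ge1$ enlarges $U\cap D$ and shrinks $U^c\cap D$. So in both cases
$$b(U^c\cap D)\ge0,\qquad b(U\cap D)\le\int_{U\cap D}|z|^2\,d\gamma.$$

*Outside $D$.* Write $T_z=\{u\in V^\perp:z+u\in T\}$. Then
$$b(T\setminus D)=\int_{T\setminus D}(|z|^2-k)\,d\gamma+\int_{V\setminus D}b(T_z)\,d\gamma(z).$$
For $z\notin D$, some slice $(A_i)_z$ is empty, so the induction hypothesis applies to $U_z$. Taking $T=U^c$ gives $b(U^c)\ge-(r+(r-1)^2)\gamma(U^c)$, which implies the first bound. Taking $T=U$ and using both parts of Lemma 2.2 gives
$$b(U)\le\sum_i\gamma(A_i)\Big[(|c_i|^2+r)+(r-1)(|c_i|^2+r)+(r-1)^3\Big].$$
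The second bound follows because $r^2+(r-1)^3\le r^3$. ∎

### 2.2 Proof of Proposition 2.1

We need a standard consequence of moment matching, proved by Fourier mollification as in [DKN10].

**Claim 2.4.** Let $\psi:\mathbb R^k\to[0,1]$ be $L$-Lipschitz, with $L\ge1$, and let $\delta\le1/2$. If $P$ matches $\mathrm{poly}(kL/\delta)$ Gaussian moments, then $|\mathbf E_P\psi-\mathbf E\psi|\le\delta$.

*Proof.* Convolve $\psi$ in each coordinate with the density proportional to $(\sin(s/\sigma)/s)^4$. This changes $\psi$ by $O(kL\sigma)\le\delta/4$, for a suitable $\sigma=\Theta(\delta/(kL))$. The result is bounded by $1$ and has spectrum in the ball of radius $T=4\sqrt k/\sigma$. By Bernstein's inequality, it is within $(T|z|)^m/m!$ of its Taylor polynomial of degree $m-1$. For even $m$, this remainder has mean at most $(eT\sqrt{k+m}/m)^m$ under both distributions. That is at most $\delta/4$ for $m=\mathrm{poly}(kL/\delta)$. ∎

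*Proof of Proposition 2.1.* By approximation, we may assume the convex sets $A_i$ are polytopes. Let $S\in\{U,U^c\}$ have measure $\alpha=\mathrm{bal}(U)>0$, and replace $g$ by $1-g$ if $S=U^c$. Put $m=2^{3Cr}$ and $\eta=1/(n+2^{Cr})$. Suppose for contradiction that $\|g-1_S\|_1<\eta\alpha$. Implicit constants below do not depend on $C$.

We have $0.9\alpha\le\mathbf Eg\le1.1\alpha$. The distribution $P=g\,d\gamma/\mathbf Eg$ matches $m$ Gaussian moments, and every bounded $h$ satisfies
$$\Big|\int_Sh\,d\gamma-\mathbf Eg\cdot\mathbf E_Ph\Big|\le\eta\alpha\|h\|_\infty.\tag{1}$$

**Step 1: Second moments.** To make them bounded statistics, we use the weight $w=e^{-s/(2n)}$, where $s=|x|^2-n$. The measure $w\,d\gamma$ is a multiple of $N(0,I/\kappa)$ with $\kappa=1+1/n$. Moreover
$$w\le2,\qquad|x|^2w\le2n,\qquad|\nabla w|\le1,\qquad|w-1|\le|s|/n.$$
Since $\eta\le1/n$, inequality (1) gives, for every unit vector $v$,
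$$\int_S(v\cdot x)^2\,w\,d\gamma=O(\alpha),\qquad\Big|\int_S(\kappa|x|^2-n)\,w\,d\gamma\Big|=O(\alpha).\tag{2}$$
For the second bound we used $\kappa|x|^2-n=\kappa s+1$, $\mathbf E_Ps=0$ and $\mathbf E_Ps^2=2n$.

**Step 2: A region with a common ball.** Let $\rho=4^{-r}/10$. Start with $Q=\mathbb R^n$, and let $c$ always denote the Gaussian centroid of $Q$. Suppose some undiscarded $A_i$ does not contain $B(c,\rho)$. Then $A_i\subseteq\{v\cdot x\le h\}$ for a unit vector $v$ and some $h<v\cdot c+\rho$. Replace $Q$ by $Q\cap\{v\cdot x>h\}$ and discard $A_i$.

There are at most $r$ such steps. By Fact 1.6(3) and induction, each leaves measure at least $\gamma(Q)/e-\rho\ge\gamma(Q)/4$. At the end, $\gamma(Q)\ge4^{-r}$, and so $|c|\le2^r$ by Cauchy–Schwarz. Let $U_0$ be the union of the remaining sets. Each of them contains $B(c,\rho)$, and $U\cap Q=U_0\cap Q$.

Let $V$ be the span of the vectors $v$ used, and let $k=\dim V\le r$. Then $c\in V$. Write $x=z+u$ with $z\in V$ and $u\in V^\perp$. The cutoff
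$$\psi(x)=\min\{1,\;2r4^r\,\mathrm{dist}(x,Q^c)\}$$
depends only on $z$, is $2^{O(r)}$-Lipschitz, vanishes outside $Q$, and has $\mathbf E\psi\ge4^{-r}/2$.

**Step 3: The perimeter in this region is small.** Let $\mathrm{Per}=\int_{\partial U_0}\psi w\varphi$. The outer normal $\nu$ of $U_0$ satisfies $(x-c)\cdot\nu\ge\rho$ almost everywhere on the boundary. The divergence theorem for the field $\psi w\varphi\,(x-c)$ gives
$$\rho\,\mathrm{Per}\le\int_U\big[\psi\,(k-\kappa z\cdot(z-c))+\nabla\psi\cdot(z-c)\big]w\,d\gamma-\int_U\psi\,\big(\kappa|u|^2-(n-k)\big)w\,d\gamma.\tag{3}$$
The first integrand integrates to zero over $\mathbb R^n$, so up to sign we may integrate it over $S$. The bracket is at most $2^{O(r)}(1+|z|^2)$ in absolute value. By (2), the first term is at most $2^{O(r)}\alpha$.

For the second term, factor $w\,d\gamma=d\gamma_1(z)\,d\gamma_2(u)$ with $\gamma_2=N(0,I/\kappa)$. Put $\beta(z)=b(\sqrt\kappa\,U_z)$. The term, including its sign, equals
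$$-\int\psi\beta\,d\gamma_1\le\int\beta_+\,d\gamma_1-\int\beta\,d\gamma_1.$$
By (2), $|\int\beta\,d\gamma_1|=|\int_S(\kappa|u|^2-(n-k))w\,d\gamma|=O(r\alpha)$. We bound $\int\beta_+\,d\gamma_1$ with Lemma 2.3.

- If $S=U^c$, its first inequality gives $\int\beta_+\,d\gamma_1\le r^2\int_Sw\,d\gamma\le2r^2\alpha$.
- If $S=U$, let $a_i$ and $c_i$ be the mass and centroid of $A_i$ under $w\,d\gamma$. Its second inequality and Lemma 2.2 give $\int\beta_+\,d\gamma_1\le\sum_ia_i\big(r(\kappa|c_i|^2+r)+r^3\big)$. Here $a_i\le2\alpha$, and $a_i|c_i|^2=O(\alpha)$ by Jensen's inequality and (2). The sum is $O(r^4\alpha)$.

Thus (3) gives $\mathrm{Per}\le2^{O(r)}\alpha$.

**Step 4: Small perimeter contradicts resilience.** Let $F=\psi w1_S$. Then
$$\mathrm{TV}(F)\le\mathrm{Per}+\int_S|\nabla(\psi w)|\,d\gamma\le2^{O(r)}\alpha.$$
Take $t=2^{-Cr}$. By Fact 1.6(4) and the resilience of $g$,
$$\begin{aligned}\mathbf EF=\langle F,1_S\rangle&\le\langle T_{\cos t}F,g\rangle+2\eta\alpha+2^{O(r)}t\alpha\\&\le\mathbf EF\,\mathbf Eg+(\cos t)^m\|F\|_2\|g\|_2+2\eta\alpha+2^{O(r)}t\alpha.\end{aligned}$$
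Since $\mathbf Eg\le0.55$ and $\|F\|_2\|g\|_2\le3\alpha$, we get $\mathbf EF\le2^{O(r)-Cr}\alpha$.

On the other hand, Claim 2.4 gives $\mathbf E_P\psi\ge4^{-r}/4$. With $\ell=r+2$, we have $\mathbf E_P|x|^{2\ell}\le(2\ell n)^\ell$, so $P(|x|^2>8\ell n)\le4^{-r}/16$. Hence $\mathbf E_P[\psi w]\ge e^{-4\ell}4^{-r}/8$. Now (1) gives $\mathbf EF\ge(2^{-O(r)}-2\eta)\alpha$. For large $C$, the two bounds on $\mathbf EF$ are incompatible. ∎

### 2.3 Proof of Theorem 1.4

**Lemma 2.5 (From Moments to Learning).** Let $\eta\le1$. Suppose $\|g-1_S\|_1\ge\eta\,\mathrm{bal}(S)$ for every $n\le rK$, every $1_S\in\mathcal C_{\Phi,K}$ on $\mathbb R^n$, and every $m$-resilient $g$. Then $\mathcal C_{\Phi,K}$ can be learned to error $(1+1/\eta)\mathrm{OPT}+\epsilon$ in time $d^{O(m)}2^{\mathrm{poly}(3^mrK/(\eta\epsilon))}$.

*Proof.* We verify the hypothesis of Fact 1.7 for every $\zeta$, with $n=rK$, $\Gamma=O(rK)$, $\xi=\epsilon$, $\sigma=3^{-m}\epsilon/2$ and $\tau=(\zeta+2\epsilon)/\eta$.

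Fix $f$, $y$ and $V$. For $z\in V$ and $u\in W'=(V+W)\cap V^\perp$, let $1_{S_z}(u)=f(z+u)$ and $g_z(u)=\mathbf E[y\mid x^V=z,\,x^{W'}=u]$. Then $1_{S_z}\in\mathcal C_{\Phi,K}$ and $\mathbf E_z\|g_z-1_{S_z}\|_1\le\zeta$.

Suppose no polynomial as in (b) exists at $z$. Then $\bar g=g_z^{\le m}-\mathbf Eg_z$ has $\|\bar g\|_2\le\sigma$. By Fact 1.6(1), the functional $q\mapsto-\frac{1-\epsilon}{\epsilon}\langle q,\bar g\rangle$ has norm at most $1/2$ on $(\mathcal P_m,\|\cdot\|_1)$. By Hahn–Banach, it is represented by some $h$ with $\|h\|_\infty\le1/2$. The function $(1-\epsilon)g_z+\epsilon(1/2+h)$ is $m$-resilient and within $\epsilon$ of $g_z$. Hence
$$\eta\,\mathrm{bal}(S_z)\le\|g_z-1_{S_z}\|_1+\epsilon.$$

If (b) fails, this holds outside a set of $z$ of measure $\epsilon$. So $\mathbf E_z\mathrm{bal}(S_z)\le\tau$, and the majority value on each slice witnesses (a). Take $\zeta=\mathrm{OPT}+\epsilon$, and then replace $\epsilon$ by $\eta\epsilon/4$. ∎

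*Proof of Theorem 1.4.* If $\Phi$ is nondecreasing, each concept is a union of at most $2^r$ intersections of the $A_i$, and these are convex. If $\Phi$ is nonincreasing, the same holds for the complement. Apply Proposition 2.1 and Lemma 2.5. ∎

## 3 Learning Arbitrary Combinations with Adversarial Label Noise

Theorem 1.3 follows from Lemma 2.5 and the next proposition.

**Proposition 3.1 (Structural Result for Arbitrary Combinations).** Let $K\ge2$. There is $m=2^{O(r)}\log K$ such that every $1_S\in\mathcal C_{\Phi,K}$ and every $m$-resilient $g$ satisfy $\|g-1_S\|_1\ge9^{-m}\,\mathrm{bal}(S)$.

*Proof.* We find a large region on which $1_S$ is constant, and a polynomial weight concentrated on it. Let $\ell=\lceil\log_2(100rK)\rceil$.

Start with the ball $B(c,\rho)$, where $c=0$ and $\rho=4^{r+1}\sqrt\ell$. If an undiscarded $A_i$ does not contain $B(c,\rho/2)$, then $A_i\subseteq\{v\cdot x\le h\}$ for a unit vector $v$ and some $h<v\cdot c+\rho/2$. Discard $A_i$, record the halfspace $\{v\cdot x>h\}$, and move to the ball $B(c+\frac34\rho v,\rho/4)$. This ball lies in both the old ball and the recorded halfspace.

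At the end, let $D$ be the intersection of the remaining polytopes and the recorded halfspaces. Then $1_S$ is constant on $D$. The set $D$ is an intersection of at most $rK$ halfspaces that contain $B(c,2\sqrt\ell)$, and $|c|\le4^{r+1}\sqrt\ell$.

Let $E(x)=\exp(c\cdot x/2-|c|^2/4)$, so that $E^2d\gamma=N(c,I)$. The degree-$j$ Hermite part of $E$ has $L_2$ norm at most $(|c|/2)^j/\sqrt{j!}$. Put $k=C16^r\ell$ for a large constant $C$, and let $q=E^{\le k}$ and $m=4k$. Hypercontractivity gives $\|E-q\|_4\le2^{-k}$.

Let $P$ be any distribution matching $m$ Gaussian moments. Then $\mathbf E_Pq^2\in[0.99,1]$ and $\mathbf E_Pq^4\le9^k$. For a unit vector $v$, we may compute the next expectation under $\gamma$ and use $q^2\le2E^2+2(E-q)^2$:
$$\mathbf E_P\big[q^2\,(v\cdot(x-c))^{2\ell}\big]\le2(2\ell)^\ell+2\cdot4^{-k}(|c|+2\sqrt\ell)^{2\ell}\le3(2\ell)^\ell.$$
Markov's inequality gives $\mathbf E_P[q^21_{D^c}]\le3rK2^{-\ell}\le0.03$. So with $M=100\cdot9^k$, the function $\chi=\min\{q^2,M\}1_D$ has $\mathbf E_P\chi\in[0.95,1]$.

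By complementing, assume $\alpha=\gamma(S)\in(0,1/2]$. Suppose $\|g-1_S\|_1<\alpha/(2M)$. Taking $P\propto g\,d\gamma$ gives $\mathbf E[g\chi]\in[0.9\alpha,1.1\alpha]$. Taking $P=\gamma$ shows that $\mathbf E[1_S\chi]$ is either $0$ or at least $0.95\ge1.9\alpha$. But these two expectations differ by less than $\alpha/2$, a contradiction. Finally, $2M\le9^m$. ∎

## 4 Statistical Query Lower Bounds

This section proves Theorem 1.2 by constructing resilient differences of polytopes.

**Proposition 4.1.** For every $m\ge1$, there are $2^{O(m)}$-polytopes $B\subseteq A$ in dimension $O(m)$ such that $A\setminus B$ is $m$-resilient and $0<\gamma(A\setminus B)<1$.

**Proposition 4.2.** For every sufficiently large $m$, there are $2^{m^5}$-polytopes $B\subseteq A$ in dimension $m^{50}$ such that $A\setminus B$ is $m$-resilient and $\gamma(A\setminus B)=1/2$.

### 4.1 Proof of Proposition 4.1

Let $n=Cm$ for a large integer constant $C$. Let $h:\mathbb R^n\to\mathbb R^D$ list a basis of the mean-zero polynomials in $\mathcal P_m$, so that $D\le(e(C+1))^m$.

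**A cubature formula in convex position.** A nonzero $q=\theta\cdot h$ has $\mathbf Eq_+=\|q\|_1/2\ge3^{-m}\|q\|_2/2$. By Cauchy–Schwarz, $\gamma(q>0)\ge\delta:=9^{-m}/4$.

The sets $\{\theta\cdot h>0\}$ have VC dimension at most $D$. By the $\varepsilon$-net theorem [BEHW89], $N=O((D/\delta)\log(1/\delta))$ independent Gaussian points $x_a$ hit all of them with probability at least $2/3$. Here $N\le(C'(C+1))^m$ for an absolute constant $C'$.

For $a\ne a'$, we have $\Pr[x_a\cdot x_{a'}\ge|x_a|^2]\le\mathbf Ee^{-|x_a|^2/2}=2^{-n/2}$. For large $C$, we have $N^22^{-n/2}<1/3$. So we can fix points that hit all the sets and satisfy
$$x_a\cdot(x_{a'}-x_a)<0\quad\text{for all }a\ne a'.$$
The hitting property says that the cone generated by the vectors $h(x_a)$ is all of $\mathbb R^D$. This cone contains $-\sum_ah(x_a)$, so some strictly positive combination of the $h(x_a)$ is zero.

**Cutting off vertices.** For each $a$, choose linearly independent vectors $v_{a,1},\dots,v_{a,n}$ close enough to $x_a$ that $v_{a,i}\cdot(x_{a'}-x_a)<0$ for all $a'\ne a$. Define
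$$\begin{aligned}A&=\{x:v_{a,i}\cdot(x-x_a)\le0\text{ for all }a,i\},\\B&=A\cap\{x:\textstyle\sum_iv_{a,i}\cdot(x-x_a)\le-s_a\text{ for all }a\}.\end{aligned}$$
These use at most $(n+1)N=2^{O(m)}$ halfspaces. For small $s_a>0$, the set $A\setminus B$ is the disjoint union of the simplices $x_a+s_a\Delta_a$, where
$$\Delta_a=\{z:v_{a,i}\cdot z\le0\text{ for all }i,\ \textstyle\sum_iv_{a,i}\cdot z>-1\}.$$
Put $s_a=t\,u_a^{1/n}$. For small $t>0$,
$$t^{-n}\int_{A\setminus B}h\,d\gamma=\sum_au_a\int_{\Delta_a}(h\varphi)\big(x_a+t\,u_a^{1/n}z\big)\,dz=:F(t,u).$$
The map $F$ is smooth on $\mathbb R\times(0,\infty)^N$. At $t=0$ it equals $\sum_au_a\mathrm{vol}(\Delta_a)\varphi(x_a)h(x_a)$, a linear map of full rank with a strictly positive zero. The implicit function theorem gives a nearby zero for every small $t>0$. The corresponding set $A\setminus B$ is $m$-resilient. ∎

### 4.2 Proof of Proposition 4.2

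Implicit constants in this subsection are absolute. Set
$$n=m^{50},\quad\Lambda=n^{3m},\quad\delta=\Lambda^{-12},\quad M=144m,\quad p=\lceil48\log_2\Lambda\rceil,\quad p'=100M^2p.$$
Then $n^{-M/4}=\delta$, $2^{-p/4}\le\delta$, and $k^*:=pp'=O(m^4\log^2m)\le n^{1/12}$.

Write $R=|x|/\sqrt n$, and let $\Sigma=\{x:|\ln R|\le n^{-1/3}\}$. Gaussian concentration gives $\gamma(\Sigma^c)\le2e^{-\Omega(n^{1/3})}\le\delta^2$. On $\Sigma$, we have $|k\ln R|\le n^{-1/4}$ for $0\le k\le k^*$.

**Step 1: Two radial profiles.** Call a finite sum $\sum_ia_iR^{k_i}$ *admissible* if $a_i\ge0$, $\sum_ia_i\le1$, and $k_i\in[p,k^*]$. Step 3 turns an admissible $\lambda$ into a random polytope that contains $x$ with probability close to $e^{-\lambda(x)}$. We therefore need the following identity.

**Claim 4.3.** There are admissible $\lambda,\lambda'$ such that, on $\Sigma$, we have $\lambda\le0.03$ and
$$e^{-\lambda}(1-e^{-\lambda'})=1/2+O(\delta).$$
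The terms of $\lambda'$ include those of $\beta=\frac1{100(m+1)}\sum_{j=0}^mR^{p+j}$.

*Proof.* We first approximate the constant $1$ by high powers of $R$, with little negative weight. Let $k_0,\dots,k_M$ be the extremal points of the degree-$M$ Chebyshev polynomial $T$ rescaled to $[p,p']$. Let $\ell_i$ be the Lagrange weights, so that $q(0)=\sum_i\ell_iq(k_i)$ whenever $\deg q\le M$. The weights sum to $1$ and alternate in sign. Hence
$$\sum_i|\ell_i|=|T(0)|=\cosh\Big(M\ln\frac{10M+1}{10M-1}\Big)\le1.03.$$
Let $\sigma_\pm=\sum_i\max\{\pm\ell_i,0\}R^{k_i}$. Their coefficients sum to at most $1.015$ and $0.015$, respectively. Applying the Lagrange formula to the degree-$M$ Taylor polynomial of $k\mapsto e^{k\ln R}$ shows that $\sigma_+-\sigma_-=1+O(\delta)$ on $\Sigma$.

Expand $-\ln(2-e^t)=t+\sum_{j\ge2}c_jt^j$. The $c_j$ are nonnegative, because the function is $-\ln(1-(e^t-1))$. Evaluating at $t=1/2$ gives $\sum_{j\ge2}c_j2^{-j}<1$. Define
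$$\lambda=(\ln2)\,\sigma_-+\beta,\qquad\lambda'=(\ln2)\,\sigma_++\beta+\sum_{j=2}^pc_j\lambda^j.$$
Both are admissible, and $\lambda\le0.03$ on $\Sigma$. The omitted tail of the series is at most $0.06^p\le\delta$. So $\lambda'=\ln2-\ln(2-e^\lambda)+O(\delta)$ on $\Sigma$, which gives the identity. ∎

**Step 2: Powers of linear forms.** Let $\nu$ be uniform on the unit sphere. Define
$$\mu_k=\mathbf E(\sqrt n\,\nu_1)_+^k,\qquad Y_{k,\nu}(x)=(\nu\cdot x)_+^k/\mu_k,$$
so that $\mathbf E_\nu Y_{k,\nu}(x)=R^k$.

We have $\mu_k=n^{k/2}\,\mathbf EZ_+^k/\mathbf E|G|^k$. For $2\le k\le\sqrt n$, we have $n^{k/2}\le\mathbf E|G|^k\le(n+k)^{k/2}\le2n^{k/2}$. So $\mu_k$ is within a factor $2$ of $\mathbf EZ_+^k=\Theta((k/e)^{k/2})$. For $k\in[p,k^*]$, it follows that
$$\mathbf E\,Y_{k,\nu}(x)\le2,\qquad\mathbf E\sqrt{Y_{k,\nu}(x)}=O(2^{-k/4})=O(\delta).\tag{4}$$
These bounds hold both over $\nu$ for fixed $x\in\Sigma$, and over $x\sim\gamma$ for fixed $\nu$.

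The next claim lets us add a polynomial perturbation to $\lambda'$. For $\theta\in\mathcal P_m$, let $\theta_j$ be its homogeneous part of degree $j$.

**Claim 4.4.** We have $|\theta|\le\Lambda\|\theta\|_2$ on $\Sigma$. Moreover, there are functions $\omega_{\theta,j}(\nu)$, linear in $\theta$ and bounded by $\Lambda\|\theta\|_2$, such that
$$\mathbf E_\nu\big[\omega_{\theta,j}(\nu)\,Y_{p+j,\nu}(x)\big]=100(m+1)\,\theta_j(x)R^p.$$

*Proof.* The Hermite polynomials satisfy $He_a(s)=\mathbf E(s+iZ)^a$. Hence $|He_a(s)|\le(|s|+\sqrt a)^a$, and the absolute coefficients of $He_a$ sum to at most $(1+\sqrt a)^a$. So the absolute monomial coefficients of $\theta$ sum to at most
$$(n+1)^{m/2}(1+\sqrt m)^m\|\theta\|_2\le n^m\|\theta\|_2.$$
This gives the first assertion.

Now take a monomial $x^I$ of degree $j$, and put $k=p+j$. Gaussian integration by parts gives
$$\mathbf E\big[He_I(G)\,(G\cdot x)_+^k\big]=\frac{k!}{p!}\,x^I\,|x|^p\,\mathbf EZ_+^p.$$
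Write $G=|G|\nu$ and average over $|G|$. We obtain $\mathbf E_\nu[\omega_I(\nu)Y_{k,\nu}(x)]=x^IR^p$ for
$$\omega_I(\nu)=n^{j/2}\cdot\frac{\mathbf EZ_+^k/k!}{\mathbf EZ_+^p/p!}\cdot\frac{\mathbf E\big[|G|^k\,He_I(|G|\nu)\big]}{\mathbf E|G|^k}.$$
The middle factor is at most $1$, and the last is at most $2(2\sqrt n)^j$ in absolute value. So $|\omega_I|\le2(2n)^m$. Extend linearly and multiply by $100(m+1)$. ∎

**Step 3: Random polytopes.** Let $N=\lceil n^{k^*}\rceil$ and $\rho=\Lambda^{-2}$. Write $\lambda=\sum_ia_iR^{k_i}$ and $a=\sum_ia_i$. Independently for each $t\in[N]$, choose a term $i$ with probability $a_i/a$ and a uniform direction $\nu$. Set $Y_t=aY_{k_i,\nu}$, and let
$$A=\{x:Y_t(x)\le t\text{ for all }t\in[N]\}.$$
Each constraint is a halfspace.

For $\theta\in\mathcal P_m$ with $\|\theta\|_2\le\rho$, build $A'_\theta$ from $\lambda'$ in the same way, independently of $A$, with one change. When the chosen term is the $j$-th term of the summand $\beta$, multiply $Y_t$ by $1+\omega_{\theta,j}(\nu)\in[1/2,2]$. The same random choices are used for every $\theta$. By Claim 4.4, the mean of $Y_t(x)$ is $\lambda$ for $A$, and $\lambda'+\theta R^p$ for $A'_\theta$.

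Fix $x\in\Sigma$. In either construction, the values $Y_t(x)$ are independent copies of a variable $Y\le N$. Put $\pi_t=\Pr[Y>t]$. Since $0\le Y-\sum_t1_{Y>t}\le\sqrt Y$, the bounds (4) give
$$\sum_t\pi_t=\mathbf EY+O(\delta),\qquad\max_t\pi_t=O(\delta).$$
Thus $x$ satisfies all constraints with probability $\prod_t(1-\pi_t)=e^{-\mathbf EY}+O(\delta)$. For $S_\theta=A\setminus A'_\theta$, Claim 4.3 now gives
$$\Pr[x\in S_\theta]-\tfrac12=e^{-\lambda-\lambda'}\big(1-e^{-\theta R^p}\big)+O(\delta),\qquad e^{-\lambda-\lambda'}\ge0.4.\tag{5}$$

**Step 4: Exact cancellation.** Define $X(\theta)=\langle\theta,(1_{S_\theta}-\frac12)1_\Sigma\rangle$, and first fix $\theta$ with $\|\theta\|_2=\rho$. On $\Sigma$ we have $|\theta|\le1/\Lambda$, so $\theta\,(1-e^{-\theta R^p})\ge\theta^2/2$. Hypercontractivity gives $\|\theta1_{\Sigma^c}\|_2^2\le3^m\delta\rho^2$. By (5),
$$\mathbf EX(\theta)\ge0.2\,\|\theta1_\Sigma\|_2^2-O(\delta\rho)\ge0.15\rho^2.$$

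For every outcome, (4) and Markov's inequality show that constraint $t$ excludes Gaussian measure $O(\min\{\delta,1/t\})$. Resampling that constraint therefore changes $X(\theta)$ by $O(\min\{\delta,1/t\})$. The squares of these bounds sum to $O(\delta)$. McDiarmid's inequality gives
$$\Pr[X(\theta)<0.1\rho^2]\le e^{-\Omega(\rho^4/\delta)}=e^{-\Omega(\Lambda^4)}.$$

We next make this uniform in $\theta$. A moving constraint has the form $\nu\cdot x\le s(1+\omega)^{-1/k}$, and its Gaussian measure is $1$-Lipschitz in $\omega$. Hence
$$\gamma(S_\theta\triangle S_{\theta'})\le N\Lambda\|\theta-\theta'\|_2,\tag{6}$$
and $X$ is $2N\Lambda$-Lipschitz. Since $\dim\mathcal P_m\le\Lambda$, the sphere $\|\theta\|_2=\rho$ has a $\rho^2/(40N\Lambda)$-net of size at most $e^{\Lambda^2}$. By a union bound, we can fix an outcome with $X\ge0.05\rho^2$ on the whole sphere.

Consider the map $F(\theta)=(1_{S_\theta}-\frac12)^{\le m}$ on the ball $\|\theta\|_2\le\rho$. It is continuous by (6). On the sphere,
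$$\langle\theta,F(\theta)\rangle\ge X(\theta)-\rho\delta>0.$$
If $F$ had no zero, Brouwer's theorem would give a fixed point of $\theta\mapsto-\rho F(\theta)/\|F(\theta)\|_2$. That point would lie on the sphere and have $\langle\theta,F(\theta)\rangle<0$. So $F(\theta)=0$ for some $\theta$, which means that $S_\theta$ is $m$-resilient and has measure $1/2$.

Take $B=A\cap A'_\theta$. It uses $2N=2^{O(m^4\log^3m)}\le2^{m^5}$ halfspaces. ∎

### 4.3 Proof of Theorem 1.2

The passage from resilience to SQ hardness is standard [DKS17, DKPZ21]. We include it because our labels may be unbalanced.

**Lemma 4.5.** Let $S\subseteq\mathbb R^n$ be $m$-resilient, let $d\ge C(n+m)^8$ for a large constant $C$, and put $\tau=4d^{-m/8}$. Consider the targets $1_S(Ux)$ with $U\in\mathbb R^{n\times d}$ and $UU^\top=I$. Learning them to error below $\mathrm{bal}(S)-\tau$, using tolerance at least $\tau$, requires $2^{\Omega(d^{1/4})}$ queries.

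*Proof.* For independent uniformly random $U,U'$, each entry of $UU'^\top$ exceeds $d^{-1/4}/n$ in absolute value with probability at most $2e^{-d^{1/4}/2}$. So there are $L\ge e^{d^{1/4}/5}$ such matrices with pairwise $\|UU'^\top\|_{\mathrm{op}}\le d^{-1/4}$.

Put $\alpha=\gamma(S)$ and $f_U(x)=1_S(Ux)-\alpha$. The degree-$j$ Hermite parts of $f_U$ and $f_{U'}$ have correlation at most $\|UU'^\top\|_{\mathrm{op}}^j$ [DKPZ21, Lemma 2.3]. By resilience, $\langle f_U,f_{U'}\rangle\le d^{-m/4}=\tau^2/16$.

Suppose $\|h\|_\infty\le1$ and $s$ of the matrices satisfy $\langle f_U,h\rangle>\tau/2$. Summing over these matrices gives
$$s^2\tau^2/4\le\Big\|\sum f_U\Big\|_2^2\le s+s^2\tau^2/16.$$
The same holds for $-h$. So at most $11/\tau^2\le d^{m/4}$ matrices satisfy $|\langle f_U,h\rangle|>\tau/2$.

Answer each query $q$ as if $y$ were an independent Bernoulli variable of mean $\alpha$. The answer is off by $\langle f_U,q(\cdot,1)-q(\cdot,0)\rangle$, so it is valid for all but $d^{m/4}$ targets. The final hypothesis $h$ has error
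$$\alpha+(1-2\alpha)\,\mathbf Eh-2\langle f_U,h\rangle,$$
which is at least $\mathrm{bal}(S)-\tau$ for all but $d^{m/4}$ targets. An algorithm making $T$ queries thus succeeds on a uniformly random target with probability at most $(T+1)d^{m/4}/L$. ∎

*Proof of Theorem 1.2.* By flipping the labels, assume $\Phi(0)=0$. Since $\Phi$ is not nondecreasing, there are $a\le a'$ in $\{0,1\}^r$ with $\Phi(a)=1$ and $\Phi(a')=0$.

Given $K$-polytopes $B\subseteq A$, take $A_i=A$ if $a_i=1$, take $A_i=B$ if $a_i=0$ and $a'_i=1$, and take $A_i=\emptyset$ otherwise. The input to $\Phi$ is then $0$ outside $A$, equal to $a$ on $A\setminus B$, and equal to $a'$ on $B$. So $\mathcal C_{\Phi,K}$ contains $1_{A\setminus B}(Ux)$ for every $U$.

For part (a), apply Lemma 4.5 to the set from Proposition 4.1, with $m=\Theta(\log K)$ and $\epsilon_K=\mathrm{bal}(A\setminus B)/2$. For part (b), apply it to the set from Proposition 4.2, with $m=\lfloor\log_2^{1/5}K\rfloor$. ∎
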